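# On the effect of polynomial dominating coefficients on the minimax risk of nonparametric regression with widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fixed design model $Y_{ni}=f(x_{ni})+\varepsilon_{ni}$. The errors are centered, have variances at most one and a square integrable envelope, and are widely orthant dependent (WOD) with dominating coefficients $g(n)=O(n^\lambda)$. Zhang, Wu, Xu and Wang (2019) proved complete consistency of the weighted estimator under a moment condition free of $\lambda$. We ask whether the coefficients affect the risk. First, for nonnegative localized weights, the integrated variance is shown to be asymptotically no larger than for independent errors of variance one. We then find the exact asymptotic minimax $L^2$ risk over a periodic Sobolev ball of order $s>1/2$, assuming an equispaced design, an envelope that admits standard normal errors, and $\liminf g(n)>1$. The constant is given by a variational problem that does not involve $g$. It is Pinsker's constant if $s\le1$. For every $s>1$ it is strictly larger than under negative orthant dependence, that is, for $g\equiv1$. As an application, polynomial growth of $g$ is shown to be necessary and sufficient for the variance bound to hold for the nearest neighbor estimator with every square integrable envelope.

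**Keywords** Widely orthant dependent random variables · Weighted estimator · Minimax risk · Pinsker's constant · Copositive matrix

**Mathematics Subject Classification** 62G08 · 62C20 · 60E15

## 1 Introduction

Many results for independent regression errors survive when independence is replaced by bounds on orthant probabilities. We work with the following notion, due to Wang, Wang and Gao [15].

**Definition 1.1** A random vector $(\varepsilon_1,\dots,\varepsilon_n)$ is widely orthant dependent (WOD) with dominating coefficient $g(n)\ge1$ if, for all real $x_1,\dots,x_n$,
$$P\Big(\bigcap_i\{\varepsilon_i>x_i\}\Big)\le g(n)\prod_iP(\varepsilon_i>x_i),\qquad P\Big(\bigcap_i\{\varepsilon_i\le x_i\}\Big)\le g(n)\prod_iP(\varepsilon_i\le x_i).\tag{1.1}$$
A sequence is WOD if (1.1) holds for every $n$.

Subvectors inherit the coefficient. Constant $g$ gives extended negative dependence (END) [12], and $g\equiv1$ gives negative orthant dependence (NOD). NOD variables have nonpositive covariances [11], whereas END and WOD variables need not.

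**Definition 1.2** Given a random variable $X\ge0$, called the envelope, $\mathcal E_n(g,X)$ is the class of vectors satisfying (1.1) and
$$E\varepsilon_i=0,\qquad E\varepsilon_i^2\le1,\qquad P(|\varepsilon_i|>t)\le P(X>t)\quad(t\ge0,\ 1\le i\le n).$$

Consider the model and the weighted estimator
$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni},\tag{1.2}$$
where the design points lie in a compact set $A\subset\mathbb R^d$ and the weights are nonrandom and measurable. We usually write $\varepsilon_i$ for $\varepsilon_{ni}$.

Wang et al. [16] proved moment inequalities for WOD variables and the complete consistency of $f_n$. He [9] gave consistency rates for the Priestley–Chao weights, and further consistency theorems are due to Chen et al. [5] and Zhu et al. [19]. Yu et al. [17] obtained rates for wavelet estimators under negatively superadditive dependent errors. Our starting point is the following result of Zhang et al. [18].

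**Theorem A** *Let $\{\varepsilon_n\}$ be a centered WOD sequence, stochastically dominated by $X$, and let the $n$th row of errors be distributed as $(\varepsilon_1,\dots,\varepsilon_n)$. Let $x$ be a continuity point of $f$ at which*

- *$(H_1)$ $\sum_iW_{ni}(x)\to1$;*
- *$(H_2)$ $\sum_i|W_{ni}(x)|=O(1)$;*
- *$(H_3)$ $\sum_i|W_{ni}(x)||f(x_{ni})-f(x)|I(\|x_{ni}-x\|>a)\to0$ for all $a>0$.*

*If $\max_i|W_{ni}(x)|=O(n^{-1/p})$ and $EX^{2p}<\infty$ for some $p\ge1$, and $g(n)=O(n^\lambda)$ for some $\lambda\ge0$, then $f_n(x)\to f(x)$ completely.*

The point of Theorem A is that $\lambda$, which entered the moment condition in [16], has dropped out. Consistency is a coarse property, however. **Are polynomial dominating coefficients also free of cost in the risk, down to its leading constant?** For Sobolev classes we show that their size is irrelevant, while their presence has a cost exactly when the smoothness exceeds one.

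Let $\mu$ be a finite measure on $A$, and suppose that $V_n=\int\sum_iW_{ni}^2\,d\mu>0$. This is the integrated variance of $f_n$ for independent errors of variance one. We use two conditions:

- $(H_4)$ $\sup_{x\in A}\sum_i|W_{ni}(x)|=O(1)$;
- $(H_5)$ $\max_i\int|W_{ni}|\,d\mu=O(n^{-\gamma}V_n)$ for some $\gamma>0$.

Condition $(H_5)$ expresses that the weights are localized. For kernel weights on a regular design, it asks that the bandwidth tend to zero at a polynomial rate.

**Theorem 1.1** *Suppose that $EX^2<\infty$, $g(n)=O(n^\lambda)$ for some $\lambda\ge0$, and $(H_4)$ and $(H_5)$ hold. If the weights are nonnegative, then*
$$\sup_{\mathcal E_n(g,X)}\int\operatorname{Var}f_n(x)\,\mu(dx)\le(1+o(1))V_n.\tag{1.3}$$
*For weights of arbitrary sign, (1.3) holds with $2+o(1)$ in place of $1+o(1)$.*

Now let $A=[0,1]$ and $x_{ni}=i/n$. Write $\mathbf e(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\hat\phi(\omega)=\int\phi(y)\mathbf e(-\omega y)\,dy$, and let $\|\cdot\|$ denote $L^2$ norms. For $s>1/2$ and $Q>0$, let $\mathcal F$ be the set of real functions $f(x)=\sum_{j\in\mathbb Z}\theta_j\mathbf e(jx)$ with $\sum|j|^{2s}|\theta_j|^2\le Q$. The minimax risk is
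$$R_n(g)=\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ \sup_{\mathcal E_n(g,X)}E\|\tilde f-f\|^2,$$
where the infimum is over all estimators, linear or not.

Let $\mathcal S$ be the set of even measurable functions $S:\mathbb R\to[0,2]$ such that
$$\int|\hat\phi|^2S\le\|\phi\|^2\quad\text{for all nonnegative }\phi\in L^2(\mathbb R).\tag{1.4}$$
This set contains the constant $1$, is invariant under dilations, and is weak\* compact in $L^\infty$. Put
$$\ell(\omega)=(1-|\omega|^s)_+,\qquad\Lambda_s=\max_{S\in\mathcal S}\int\ell^2S,\qquad r_n(\Lambda)=(2s+1)\,Q^{\frac1{2s+1}}\Big(\frac{\Lambda}{2sn}\Big)^{\frac{2s}{2s+1}}.$$
Pinsker's asymptotic risk for independent standard normal errors [13, 14] is $r_n(\|\ell\|^2)$.

**Theorem 1.2** *Let $s>1/2$. Suppose that $EX^2<\infty$ and $P(X>t)\ge P(|G|>t)$ for all $t\ge0$, where $G$ is standard normal. If $\liminf g(n)>1$ and $g(n)=O(n^\lambda)$ for some $\lambda\ge0$, then*
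$$R_n(g)\sim r_n(\Lambda_s).$$
*This risk is asymptotically attained by the weighted estimator with*
$$W_{ni}(x)=\frac1n\sum_j\ell(j/N)\,\mathbf e\big(j(x-i/n)\big),\qquad N=(2sQn/\Lambda_s)^{1/(2s+1)}.\tag{1.5}$$

**Theorem 1.3** *Assume the conditions of Theorem 1.2, and let $R_n(1)$ be the minimax risk for $g\equiv1$.*

*(i) If $1/2<s\le1$, then $R_n(g)\sim R_n(1)\sim r_n(\|\ell\|^2)$.*

*(ii) If $s>1$, then $\|\ell\|^2<\Lambda_s\le2\|\ell\|^2$ and $\liminf R_n(g)/R_n(1)>1$.*

**Remark 1.1** The moment inequality of [16] bounds the left side of (1.3) by a multiple of $g(n)V_n$. Theorem 1.1 removes the factor $g(n)$ and has the best constant for nonnegative weights. The papers [5, 9, 16, 18, 19] give sufficient conditions and upper bounds, and we know of no earlier exact minimax result for WOD or END errors. The closest results in form are those of Pinsker [14] and Nussbaum [13], and the theorem of Konev and Pergamenshchikov [10], which also takes a supremum over a family of dependent noises. The shape $\ell$ of the filter in (1.5) is Pinsker's.

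**Remark 1.2** For $s=2$, say, END errors with constant $1.001$ cost asymptotically as much as WOD errors with $g(n)=n^{100}$, and both cost strictly more than NOD errors. The reason is that NOD constrains every covariance, whereas any coefficient above one leaves, in the limit, only the constraint (1.4) on nonnegative combinations of errors.

**Remark 1.3** The least favorable errors depend on $n$, and the estimator (1.5) depends on $s$ and $Q$. We do not have a closed form for $\Lambda_s$ when $s>1$.

Below, $C$ denotes positive constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. Inequalities between vectors are understood coordinatewise.

## 2 An application to nearest neighbor estimation and the case of stationary errors

Let $A=[0,1]$, $x_{ni}=i/n$ and $k_n=\lfloor n^{1/p}\rfloor$ with $p>1$. The nearest neighbor estimator gives weight $1/k_n$ to each of the $k_n$ design points closest to $x$. For this estimator, the growth condition of Theorem A is exactly the one that (1.3) needs.

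**Theorem 2.1** *The nearest neighbor estimator satisfies*
$$\limsup_{n\to\infty}\ k_n\sup_{\mathcal E_n(g,X)}\int_0^1\operatorname{Var}f_n(x)\,dx\le1\tag{2.1}$$
*for every $X$ with $EX^2<\infty$ if and only if $g(n)=O(n^\lambda)$ for some $\lambda\ge0$. Otherwise the left side is infinite for some such $X$.*

**Proof** We have $V_n=1/k_n$. Since $W_{ni}(x)=0$ for $|x-i/n|>k_n/n$, we also have $\int W_{ni}\le2/n$. So Theorem 1.1, with $\gamma=1-1/p$, gives sufficiency.

Suppose that $g$ is not polynomially bounded. For each $m=4^l$, $l\ge1$, choose $n$ with $g(n)\ge(4n)^m$ and $k_n\ge8m$. Form $J=\lfloor n/m\rfloor$ disjoint runs of $m$ consecutive indices. Choose one run and one sign uniformly and independently. Set $\varepsilon_i=\pm b$ on that run and $\varepsilon_i=0$ elsewhere, where $b^2=J/\sqrt m$. Then $E\varepsilon_i=0$ and $E\varepsilon_i^2\le2^{-l}$.

An upper orthant event of positive probability requires $\varepsilon_i=b$ for at most $m$ indices, and its other nontrivial requirements are of the form $\varepsilon_i\ge0$. The product of its marginal probabilities is therefore at least
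$$(2J)^{-m}\big(1-\tfrac1{2J}\big)^{mJ}\ge(4n)^{-m}.$$
Lower orthants are symmetric, so (1.1) holds. Let $X$ be the supremum over $l$ of independent copies of the corresponding variables $|\varepsilon_1|$. It is an envelope for all these vectors, and $EX^2\le\sum_l2^{-l}$.

If $x$ is within $k_n/(4n)$ of a design point of the chosen run, the whole run is among its $k_n$ nearest neighbors. Hence
$$k_n\int_0^1\operatorname{Var}f_n\ge k_n\cdot\frac{k_n}{4n}\Big(\frac{mb}{k_n}\Big)^2\ge\frac{\sqrt m}8\to\infty.\qquad\square$$

The simulation in [18] uses a stationary moving average, which is NOD. The next result shows that every stationary sequence covered by Theorem A is NOD. In particular, such sequences cannot produce the extra risk in Theorem 1.3(ii).

**Theorem 2.2** *A strictly stationary WOD sequence with $\liminf n^{-1}\log g(n)=0$ is NOD.*

**Proof** Fix $x_1,\dots,x_m$, and put
$$A_j=\bigcap_{i\le m}\{\varepsilon_{jm+i}>x_i\},\qquad\alpha=P(A_0),\qquad\beta=\prod_{i\le m}P(\varepsilon_i>x_i).$$
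Let $J=\lfloor n/m\rfloor$. By (1.1), any $r$ of the events $A_0,\dots,A_{J-1}$ occur together with probability at most $g(n)\beta^r$. For $t>0$, Jensen's inequality and expansion of the product give
$$(1+t)^{J\alpha}\le E\prod_{j<J}\big(1+tI(A_j)\big)\le g(n)(1+t\beta)^J.$$
Thus $\alpha\log(1+t)\le\log(1+t\beta)$, and letting $t\downarrow0$ yields $\alpha\le\beta$. The same argument applies to lower orthants. $\square$

## 3 Some lemmas

The first lemma collects basic inequalities. Part (i) is standard [15]. Parts (ii) and (iii) adapt a self-normalized inequality of the type in Delyon [6] and the inequality of Fuk and Nagaev [7].

**Lemma 3.1** *Let $\varepsilon\in\mathcal E_n(g,X)$, and write $g=g(n)$.*

*(i) If $\phi_i\ge0$ are all nondecreasing or all nonincreasing, then $E\prod\phi_i(\varepsilon_i)\le g\prod E\phi_i(\varepsilon_i)$.*

*(ii) Put $D_i=(\varepsilon_i^+)^2+E(\varepsilon_i^-)^2$. For every vector $u\ge0$,*
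$$E\exp\Big(\langle u,\varepsilon\rangle-\frac12\sum_iu_i^2D_i\Big)\le g.$$

*(iii) For every unit vector $a\ge0$, every $K>0$ and every $r\ge2$,*
$$E\big(\langle a,\varepsilon\rangle^2-K^2\big)_+\le E(r^2X^2-K^2)_++2g(er)^rK^{2-2r}.$$

**Proof** (i) Write $\phi_i=\int_0^\infty I(\phi_i>t)\,dt$ and apply (1.1), which extends by limits to open, closed and trivial half-lines.

(ii) Let $\phi(y)=e^y$ for $y\le0$ and $\phi(y)=1+y$ for $y\ge0$. Then
$$\exp\big(y-(y^+)^2/2\big)\le\phi(y)\le1+y+(y^-)^2/2.$$
Apply (i) to the functions $\phi(u_i\,\cdot)$.

(iii) Let $z>0$, $y=z/r$ and $\xi_i=\min(a_i\varepsilon_i,y)$. Since $E\xi_i\le0$ and $\sum E\xi_i^2\le1$, part (i) gives $Ee^{t\sum\xi_i}\le g\exp\{(e^{ty}-1)/y^2\}$ for $t>0$. Take $e^{ty}=1+zy$, use Markov's inequality, and repeat the argument for $-\varepsilon$. This gives
$$P(|\langle a,\varepsilon\rangle|>z)\le\sum_iP(ra_i|\varepsilon_i|>z)+2g(er/z^2)^r.$$
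Multiply by $2z$, integrate over $z>K$, and use $(r^2a_i^2X^2-K^2)_+\le a_i^2(r^2X^2-K^2)_+$. $\square$

The next lemma shows that weighted sums with little overlap must share the single quantity $\log g$. Its proof uses the change of measure familiar from PAC-Bayesian bounds (see [4]), here with a Poisson prior so that all coefficients stay nonnegative.

**Lemma 3.2** *Let $\varepsilon\in\mathcal E_n(g,X)$, let $\nu$ be a probability measure on the nonnegative unit vectors of $\mathbb R^n$, and put $\bar a=\int a\,\nu(da)$. For $K>0$ and $0<\delta<1$,*
$$E\int\min\big(\langle a,\varepsilon\rangle^2,K^2\big)\,\nu(da)\le\frac{1+\delta}{1-\delta}\Big(1+\frac K\delta|\bar a|\sqrt{8\log g(n)}\Big).$$

**Proof** Let $t=\delta/K$ and $\beta>0$. Let $u$ be $t$ times the sum of the points of a Poisson process with intensity $\beta\nu$, independent of $\varepsilon$. Put
$$H=\langle u,\varepsilon\rangle-\frac12\sum_iu_i^2D_i,\qquad F=E(e^H\mid\varepsilon).$$
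Lemma 3.1(ii) and Jensen's inequality give $E\log F\le\log g(n)$.

Fix $\varepsilon$. Let $\psi(a)$ be $\langle a,\varepsilon\rangle$ clipped to $[-K,K]$, and let $\rho=1+(1-\delta)t\psi$, so that $1-\delta\le\rho\le1+\delta$. The Poisson law with intensity $\beta\rho\nu$ has relative entropy
$$\mathcal K=\beta\int(\rho\log\rho-\rho+1)\,d\nu\le\beta\int\frac{(\rho-1)^2}{2(1-\delta)}\,d\nu=\frac{\beta(1-\delta)t^2}2\int\psi^2d\nu$$
with respect to the original one. Denote its expectation by $E_\rho$. Since $\langle a,\varepsilon\rangle\psi\ge\psi^2$,
$$E_\rho\langle u,\varepsilon\rangle\ge\beta t\langle\bar a,\varepsilon\rangle+\beta(1-\delta)t^2\int\psi^2d\nu.$$
Since $a\ge0$,
$$E_\rho u_i^2\le\beta t^2(1+\delta)\int a_i^2\,d\nu+\beta^2t^2(1+\delta)^2\bar a_i^2.$$
Jensen's inequality gives $\log F\ge E_\rho H-\mathcal K$. Taking expectations in $\varepsilon$, with $E\varepsilon_i=0$ and $ED_i\le1$, we obtain
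$$(1-\delta)E\int\psi^2d\nu\le1+\delta+\beta(1+\delta)^2|\bar a|^2+\frac{2\log g(n)}{\beta t^2}.$$
Take the infimum over $\beta$. $\square$

The third lemma is the key to the lower bound. It produces WOD vectors that may have positive correlations, and whose coefficient is close to one.

**Lemma 3.3** *Let $\Sigma$ be a positive definite $m\times m$ matrix such that $B=I-\Sigma$ satisfies $v^TBv>0$ for all nonzero $v\ge0$. Divide $\{1,\dots,mk\}$ into $m$ consecutive cells of size $k$, and let $\Pi:\mathbb R^{mk}\to\mathbb R^m$ return the cell sums divided by $\sqrt k$. Let $Z\sim N(0,I-\Pi^TB\Pi)$. There is a constant $C$, depending only on $\Sigma$, with the following property. If $k\ge C$ and $1\le L\le k^{1/4}$, then the vector obtained by clipping each $Z_i$ to $[-L,L]$ is WOD with coefficient $1+CL/\sqrt k$.*

**Proof** By symmetry it suffices to bound $P(Z_i>x_i\ \forall i)/\prod P(Z_i>x_i)$ for $x_i\in[-L,L]\cup\{-\infty\}$.

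Let $\bar\Phi$ be the standard normal tail and $h=-\bar\Phi'/\bar\Phi$, with $h(-\infty)=0$. Recall that $0<h(x)-x\le1+|x|$ for real $x$. Let $U_i$ be independent, with $U_i$ distributed as $G$ given $G>x_i$. Then $EU_i=h(x_i)$, and $1-\operatorname{Var}U_i=h(x_i)(h(x_i)-x_i)$ for finite $x_i$. Hence
$$0\le1-\operatorname{Var}U_i\le2Lh(x_i).\tag{3.1}$$
Every exponential tilt of $U_i$ is a shifted truncated normal variable, and so has variance at most one. Therefore $Ee^{t(U_i-EU_i)}\le e^{t^2/2}$ for all real $t$. Put $v=\Pi EU\ge0$ and $\zeta=\Pi(U-EU)$, and note that $\sum_ih(x_i)\le\sqrt{mk}\,|v|$.

Since $\Pi\Pi^T=I$, the density of $Z$ relative to the standard normal law is $\rho(\Pi\,\cdot)$, where
$$\rho(z)=(\det\Sigma)^{-1/2}\exp\big(\tfrac12|z|^2-\tfrac12z^T\Sigma^{-1}z\big).$$
Thus $P(Z_i>x_i\ \forall i)=E\rho(v+\zeta)\prod_i\bar\Phi(x_i)$.

Next, $\operatorname{Var}Z_i=1+O(1/k)$. So for finite $x_i$ we have $P(Z_i>x_i)=\bar\Phi(x_i')$ with $|x_i'-x_i|\le CL/k$. As $(\log h)'(x)=h(x)-x$, we have $h\le Ch(x_i)$ between $x_i$ and $x_i'$. Hence $\bar\Phi(x_i)\le P(Z_i>x_i)\exp\{CLh(x_i)/k\}$, and
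$$\frac{P(Z_i>x_i\ \forall i)}{\prod_iP(Z_i>x_i)}\le E\rho(v+\zeta)\,\exp\big(CL|v|/\sqrt k\big).\tag{3.2}$$

Completing the square gives
$$\rho(v+z)=(\det\Sigma)^{-1/2}\exp\big(\tfrac12|z|^2-\tfrac12q(v,z)\big),\qquad q(v,z)=v^TBv+(z+Bv)^T\Sigma^{-1}(z+Bv).$$
For a standard normal vector $\mathbf G$ in $\mathbb R^m$ it follows that
$$E\rho(v+\mathbf G)=\exp(-v^TBv/2)\le1.\tag{3.3}$$
The form $q$ is positive at every nonzero $(v,z)$ with $v\ge0$. By compactness, $q\ge6\eta(|v|^2+|z|^2)$ there, for some $\eta\in(0,1/6)$. The derivatives of $\rho$ are polynomial multiples of $\rho$, so
$$|\nabla^j\rho(v+z)|\le C\exp\big((\tfrac12-2\eta)|z|^2-2\eta|v|^2\big),\qquad0\le j\le3.\tag{3.4}$$

Let $\zeta'$ be obtained from $\zeta$ by replacing any of the variables $U_i-EU_i$ by zero or by independent standard normal variables. Then $Ee^{\langle w,\zeta'\rangle}\le e^{|w|^2/2}$ for all $w$. Averaging over $w\sim N(0,(1-2\eta)I)$ gives
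$$E\exp\big((\tfrac12-\eta)|\zeta'|^2\big)\le(2\eta)^{-m/2}.\tag{3.5}$$
By (3.4) and (3.5), the right side of (3.2) is at most $C\exp(C|v|-2\eta|v|^2)$. This is at most one when $|v|$ exceeds a constant $C_0$.

For $|v|\le C_0$ we use Lindeberg's method, replacing the variables $U_i-EU_i$ by standard normal variables one at a time. At step $i$, expand $\rho$ to second order around $v+\zeta'$, where $\zeta'$ omits the $i$th variable. The first order terms have mean zero. By (3.1), (3.4) and (3.5), the means of the second order terms differ by at most $CLh(x_i)/k$.

For the remainders, let $\xi$ be either of the two exchanged variables, and use
$$(\tfrac12-2\eta)|z+z'|^2\le(\tfrac12-\eta)|z|^2+C|z'|^2.$$
By (3.4), (3.5) and independence, the absolute remainder has mean at most $Ck^{-3/2}E(|\xi|^3e^{C\xi^2/k})$. This is at most $Ck^{-3/2}$ for large $k$, because $\xi$ is sub-Gaussian. Summing over $i$,
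$$|E\rho(v+\zeta)-E\rho(v+\mathbf G)|\le CL/\sqrt k.$$
Together with (3.2) and (3.3), this proves the lemma. $\square$

The fourth lemma is the usual Bayesian lower bound, obtained from the van Trees inequality as in Belitser and Levit [1]. Put $u_j=(\mathbf e(ji/n))_{1\le i\le n}$.

**Lemma 3.4** *Let $N^{2s+1}=\kappa n$ for a constant $\kappa>0$. Let $T$ be even, continuous and positive on $[-1,1]$, with $\kappa\int\ell(1-\ell)T<Q$. Suppose that the error vector equals a nondegenerate $N(0,\Omega_n)$ vector outside an event of probability $O(1/n)$. Suppose also that, for large $n$,*
$$u_j^*\Omega_n^{-1}u_j\le n/T(j/N),\qquad1\le j<N.$$
*Then, for these errors,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|^2\ge(1+o(1))\frac Nn\int\ell T.$$

**Proof** Write $\ell_j=\ell(j/N)$ and $T_j=T(j/N)$. Let
$$f(x)=\sqrt2\sum_{1\le j<N}(\alpha_j\cos2\pi jx+\beta_j\sin2\pi jx),$$
where the coefficients are independent and $\alpha_j,\beta_j\sim N(0,v_j)$, with $v_j=T_j\ell_j/(n(1-\ell_j))$.

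First take the errors to be exactly normal. By the van Trees inequality [8], the Bayes risk for a coefficient with Fisher information $\mathcal I$ and prior $N(0,v_j)$ is at least $(\mathcal I+1/v_j)^{-1}$. The informations for $\alpha_j$ and $\beta_j$ have average $u_j^*\Omega_n^{-1}u_j$. By convexity, the total Bayes risk is at least
$$\sum_{1\le j<N}\frac2{n/T_j+1/v_j}=\frac2n\sum_{1\le j<N}\ell_jT_j\sim\frac Nn\int\ell T.$$

The weighted chi-square sum $\sum j^{2s}(\alpha_j^2+\beta_j^2)$ has weights $j^{2s}v_j=O(1/N)$, and its mean tends to $\kappa\int\ell(1-\ell)T<Q$. Chernoff's bound gives $P(f\notin\mathcal F)\le e^{-N/C}$ for large $n$.

For $f\in\mathcal F$ of the above form, the loss does not increase if we keep only these coefficients of the estimator and project them on the ball of radius $\sqrt Q$. For such an estimator, the event $f\notin\mathcal F$ contributes $o(1/n)$ to the Bayes risk, by the Cauchy–Schwarz inequality. On the complementary event the loss is at most $4Q$, so passing to the actual errors changes the risk by $O(1/n)$. Both corrections are $o(N/n)$. $\square$

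The last lemma compares $\Lambda_s$ with a quantity that will bound the variance under NOD errors. Put
$$c(y)=\int\ell(\omega)^2\mathbf e(\omega y)\,d\omega,\qquad\Lambda_s^0=c(0)-\inf_yc(y).$$
Since $c$ vanishes at infinity, $\Lambda_s^0\ge c(0)=\|\ell\|^2$.

A matrix is completely positive if it is a finite sum of matrices $vv^T$ with $v\ge0$. These matrices form a closed convex cone. Its dual is the cone of copositive matrices, the symmetric $B$ with $v^TBv\ge0$ for all $v\ge0$ [2]. Case 1 below uses a discrete form of Fejér's bound for nonnegative trigonometric polynomials; compare Boas and Kac [3].

**Lemma 3.5** *If $s\le1$, then $\Lambda_s=\|\ell\|^2$. If $s>1$, then $\Lambda_s>\Lambda_s^0$.*

**Proof** For $s\le1$, the function $\ell$ is convex on $[0,\infty)$. By Pólya's criterion, $\ell=\hat\phi$ for a nonnegative $\phi\in L^2$, and (1.4) gives the first assertion. Now let $s>1$.

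*Case 1: $\inf c=0$.* We claim that some matrix $(c(y_a-y_b))_{a,b}$ is not completely positive. Suppose that all of them are. Put $\beta=\ell(1/2)^2$, which exceeds $1/4$ because $s>1$. Fejér's theorem gives
$$\frac1J\sum_{l,l'=1}^Jc\big(y+2(l-l')\big)\longrightarrow\frac12\sum_j\ell(j/2)^2\mathbf e(jy/2)=\frac12(1+2\beta\cos\pi y)\qquad(J\to\infty).$$
Fix $m\ge3$ and use the points $2a/m+2l$, where $1\le a\le m$ and $1\le l\le J$. Summing rows and columns over $l$ preserves complete positivity. By closedness,
$$\big(1+2\beta\cos(2\pi(a-b)/m)\big)_{a,b\le m}=\sum_rv_rv_r^T,\qquad v_r\ge0.$$
Each $v_r$ lies in the range of this matrix, so $v_r(a)=\alpha_r+\rho_r\cos(2\pi a/m-\vartheta_r)$ with $\rho_r\ge0$. Nonnegativity forces $\alpha_r\ge\rho_r\cos(\pi/m)$. Averaging all entries gives $\sum\alpha_r^2=1$, and averaging the diagonal then gives $\sum\rho_r^2=4\beta$. Hence $4\beta\cos^2(\pi/m)\le1$, which is false for large $m$. This proves the claim.

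By duality, there is a copositive $B$ with $\sum B_{ab}c(y_a-y_b)<0$. For small $\kappa>0$, the function
$$S(\omega)=1-\kappa\sum_{a,b}B_{ab}\cos2\pi\omega(y_a-y_b)$$
takes values in $[0,2]$. For $\phi\ge0$,
$$\int|\hat\phi|^2(1-S)=\kappa\int\sum_{a,b}B_{ab}\,\phi(y+y_a)\phi(y+y_b)\,dy\ge0.$$
So $S\in\mathcal S$, and $\int\ell^2S>c(0)=\Lambda_s^0$.

*Case 2: $\inf c=c(y_0)<0$.* Put $S_0(\omega)=1-\cos2\pi\omega y_0$, so that $\int\ell^2S_0=\Lambda_s^0$. Choose $\delta\in(0,1)$ with
$$\int\ell^2S_0(2-S_0-\delta)>0.\tag{3.6}$$
Write $\tau\psi=\psi(\cdot+y_0)$ and $\mathcal D\psi=\tau\psi^+-\psi^-$, and let $w(y)=1/(\pi(1+y^2))$. We claim that there is a constant $C_1\ge1$ such that every real $\psi\in L^2$ with $\hat\psi$ supported in $[-1,1]$ satisfies
$$(\psi(0)+\psi(y_0))^2\le2\delta\int\psi^2w+C_1\int(\mathcal D\psi)^2w.\tag{3.7}$$

Such a $\psi$ equals its convolution with a fixed function whose Fourier transform is smooth, compactly supported and equal to one on $[-1,1]$. Hence those $\psi$ with $\int\psi^2w=1$ form a locally bounded family of entire functions. If (3.7) failed for every $C_1$, Montel's theorem would give an entire $\psi$, real on $\mathbb R$, with $\mathcal D\psi=0$ and $\psi(0)+\psi(y_0)\ne0$. If this $\psi$ is negative somewhere, then $\tau\psi=-\psi$ on an interval, and hence everywhere. If it is nowhere negative, then $\mathcal D\psi=0$ gives $\psi=0$. Both alternatives are contradictory, so (3.7) holds. Integrating it over all translates of $\psi$ yields
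$$\|\psi+\tau\psi\|^2\le2\delta\|\psi\|^2+C_1\|\mathcal D\psi\|^2.\tag{3.8}$$

Now take a nonnegative $\phi\in L^2$. Write $\phi-\tau\phi=\psi+\psi_1$, where $\hat\psi$ is supported in $[-1,1]$ and $\hat\psi_1$ vanishes there. With $\chi=\min(\phi,\tau\phi)$, we have $\mathcal D(\phi-\tau\phi)=\chi-\tau\chi$ and $\|\chi\|^2\le\langle\phi,\tau\phi\rangle$. Therefore
$$\|\mathcal D\psi\|^2\le(2\|\chi\|+2\|\psi_1\|)^2\le16\Big(\langle\phi,\tau\phi\rangle+\frac12\|\psi_1\|^2\Big)=16\Big(\|\phi\|^2-\int_{-1}^1S_0|\hat\phi|^2\Big).$$
By Plancherel's theorem, (3.8) now gives
$$\int_{-1}^1S_0(2-S_0-\delta)|\hat\phi|^2\le4C_1\Big(\|\phi\|^2-\int_{-1}^1S_0|\hat\phi|^2\Big).$$
This is (1.4) for the function
$$S=S_0\Big(1+\frac{2-S_0-\delta}{4C_1}\Big)I_{[-1,1]},$$
which takes values in $[0,2]$. Thus $S\in\mathcal S$, and $\int\ell^2S>\Lambda_s^0$ by (3.6). $\square$

## 4 Proofs of Theorems 1.1–1.3

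**Proof of Theorem 1.1** First let the weights be nonnegative, and put $w(x)=(W_{ni}(x))_{i\le n}$. Let $\nu$ be the image of the probability measure $|w|^2d\mu/V_n$ under $x\mapsto w(x)/|w(x)|$. Then
$$\int\operatorname{Var}f_n\,d\mu=V_n\,E\int\langle a,\varepsilon\rangle^2\,\nu(da).$$
By the Cauchy–Schwarz inequality, $(H_4)$ and $(H_5)$,
$$|\bar a|^2=V_n^{-2}\sum_i\Big(\int w_i|w|\,d\mu\Big)^2\le V_n^{-2}\sum_i\int w_i\,d\mu\int w_i|w|^2d\mu=O(n^{-\gamma}).$$
Take $K=n^{\gamma/4}$ and $\delta=n^{-\gamma/8}$. The bound in Lemma 3.2 is then $1+o(1)$. Fix $r\ge2$ with $(r-1)\gamma/2>\lambda$. Since $EX^2<\infty$, the bound in Lemma 3.1(iii) is $o(1)$. Both bounds are uniform over $\mathcal E_n(g,X)$, and adding them proves (1.3).

For signed weights, fix $\eta>0$ and write $W_{ni}=W_{ni}'-W_{ni}''$, where
$$W_{ni}'=W_{ni}^++\eta|W_{ni}|,\qquad W_{ni}''=W_{ni}^-+\eta|W_{ni}|.$$
The corresponding quantities $V_n'$ and $V_n''$ are at least $\eta^2V_n$, so both arrays satisfy $(H_4)$ and $(H_5)$. By the first part,
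$$\int\operatorname{Var}f_n\,d\mu\le(2+o(1))(V_n'+V_n'')=(2+o(1))\big((1+\eta)^2+\eta^2\big)V_n.$$
Let $\eta\downarrow0$. $\square$

**Proof of Theorem 1.2** With $N$ as in (1.5),
$$r_n(\Lambda_s)=QN^{-2s}+\Lambda_s\frac Nn=\Big(1+\frac1{2s}\Big)\Lambda_s\frac Nn.\tag{4.1}$$

*Step 1: the bias.* The $j$th Fourier coefficient of $Ef_n$ is $\ell(j/N)\sum_{l\in\mathbb Z}\theta_{j+ln}$. Since $s>1/2$, the Cauchy–Schwarz inequality gives, for large $n$,
$$\sum_{|j|<N}\Big|\sum_{l\ne0}\theta_{j+ln}\Big|^2\le CQn^{-2s}.$$
Also $\sum_j(1-\ell(j/N))^2|\theta_j|^2\le QN^{-2s}$. Hence
$$\sup_{f\in\mathcal F}\|Ef_n-f\|^2\le(1+o(1))QN^{-2s}.\tag{4.2}$$

*Step 2: the variance.* For each $n$, choose any error vector in $\mathcal E_n(g,X)$. Let $M_n$ be the even measure that has mass $(nN)^{-1}E|u_j^*\varepsilon|^2$ at $j/N$ for every $j\in\mathbb Z$. By Parseval's identity, the estimator (1.5) satisfies
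$$\int_0^1\operatorname{Var}f_n=\frac Nn\int\ell^2\,dM_n.\tag{4.3}$$

For a nonzero real $\phi\in C_c^\infty(\mathbb R)$, consider the auxiliary weights $(N/n)\sum_{l\in\mathbb Z}\phi(N(x-i/n+l))$. For large $n$ they have $V_n=(N/n)\|\phi\|^2$, and they satisfy $(H_4)$ and $(H_5)$ with $\gamma=1/(2s+1)$. Their integrated variance is $(N/n)\int|\hat\phi|^2dM_n$. Theorem 1.1 gives
$$\limsup_n\int|\hat\phi|^2dM_n\le\begin{cases}\|\phi\|^2&\text{if }\phi\ge0,\\2\|\phi\|^2&\text{in general.}\end{cases}\tag{4.4}$$
In particular, the measures $M_n$ are uniformly bounded on compact sets.

Let $M$ be a vague limit of a subsequence. It satisfies the bounds in (4.4), and Fatou's lemma extends the second bound to all real $\phi\in L^1\cap L^2$. Let $\hat\phi$ run through the real even functions in $C_c^\infty$. Since $M$ is even, it follows that $M$ has an even density $S\le2$. The first bound now extends by continuity to all nonnegative $\phi\in L^2$, so $S\in\mathcal S$.

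As $\ell^2$ is continuous with compact support, we conclude that $\limsup\int\ell^2dM_n\le\Lambda_s$. The error vectors were arbitrary, so (4.1)–(4.3) show that the maximal risk of (1.5) is at most $(1+o(1))r_n(\Lambda_s)$.

*Step 3: an identity for a maximizer.* Let $S^*\in\mathcal S$ attain $\Lambda_s$. By dilation invariance,
$$\int\ell(\omega/t)^2S^*(\omega)\,d\omega\le t\Lambda_s\qquad(t>0),$$
with equality at $t=1$. Differentiating at $t=1$ gives $2s\int\ell(1-\ell)S^*=\Lambda_s$. Consequently
$$\frac{N^{2s+1}}n\int\ell(1-\ell)S^*=Q,\qquad\frac Nn\int\ell S^*=r_n(\Lambda_s).\tag{4.5}$$
If $s\le1$, we may take $S^*=1$, by Lemma 3.5. Apply Lemma 3.4 to independent standard normal errors with constant $T=\alpha<1$, and let $\alpha\uparrow1$. This proves the lower bound for $s\le1$, even when $g\equiv1$.

*Step 4: least favorable errors for $s>1$.* Fix $\delta\in(0,1/2)$ and an integer $m\ge1$. Put $S=(1-2\delta)S^*+\delta$ and $\Delta=m^{-1/2}$, and define
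$$e_a=\Delta^{-1/2}I_{[(a-1)\Delta,\,a\Delta)},\qquad\Sigma_{ab}=\int\hat e_a\overline{\hat e_b}\,S\qquad(1\le a,b\le m).$$
The matrix $\Sigma$ is real and symmetric because $S$ is even, and it is positive definite because $S\ge\delta$. By (1.4), $v^T\Sigma v\le(1-\delta)|v|^2$ for $v\ge0$. So Lemma 3.3 applies to $\Sigma$.

Let $k=\lfloor\Delta n/N\rfloor$. Concatenate $\lfloor n/(mk)\rfloor$ independent copies of the vector $Z$ of that lemma, and fill the remaining places with independent standard normal variables. Denote the resulting covariance matrix by $\Omega_n$. Let $\varepsilon$ be this vector with every coordinate clipped to $[-\log n,\log n]$.

Clipping has an effect only with probability $O(1/n)$. Each $\varepsilon_i$ is centered, has variance at most one, and is stochastically smaller than $|G|$ in absolute value. There are $O(N)$ blocks, and $k$ is of order $N^{2s}$. Coefficients multiply over independent blocks, so $\varepsilon$ is WOD with coefficient
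$$\exp\big(CN\log n/\sqrt k\big)\le\exp\big(CN^{1-s}\log n\big)\to1.$$
Since $\liminf g(n)>1$, we have $\varepsilon\in\mathcal E_n(g,X)$ for large $n$.

*Step 5: the information in these errors.* Let
$$\chi_\omega(y)=m^{-1/4}\mathbf e(\omega y)I_{[0,\sqrt m\,]}(y),\qquad b(\omega)=\Big(\int\chi_\omega e_a\Big)_{a\le m}.$$
Each block has inverse covariance $I+\Pi^T(\Sigma^{-1}-I)\Pi$. All blocks contribute equally to $u_j^*\Omega_n^{-1}u_j$, since the restrictions of $u_j$ to them differ by factors of modulus one. Convergence of Riemann sums gives, uniformly in $|j|\le N$,
$$n^{-1}u_j^*\Omega_n^{-1}u_j=1-|b|^2+b^*\Sigma^{-1}b+o(1),\qquad b=b(j/N).$$

Here $1-|b(\omega)|^2$ is the squared distance from $\chi_\omega$ to the complex span of the $e_a$. It is at most $4\pi^2\Delta^2$ for $|\omega|\le1$. With the supremum taken over that span,
$$b^*\Sigma^{-1}b=\sup_\phi\Big(2\operatorname{Re}\int\hat\chi_\omega\overline{\hat\phi}-\int|\hat\phi|^2S\Big)\le\int\frac{|\hat\chi_\omega|^2}S=\Big(F_m*\frac1S\Big)(\omega),$$
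where $F_m=|\hat\chi_0|^2$ is a Fejér kernel. Therefore
$$n^{-1}u_j^*\Omega_n^{-1}u_j\le\frac1{\tilde S(j/N)}+o(1),\qquad\tilde S=\Big(\frac{4\pi^2}m+F_m*\frac1S\Big)^{-1}.$$

The function $\tilde S$ is even, continuous, positive and at most $2$. It tends to $S$ almost everywhere as $m\to\infty$, and $S\to S^*$ uniformly as $\delta\downarrow0$. Thus $\tilde S$ can be made arbitrarily close to $S^*$ in $L^1[-1,1]$.

Fix $\alpha\in(0,1)$. By the first identity in (4.5), Lemma 3.4 applies with $T=\alpha\tilde S$ whenever $\tilde S$ is close enough to $S^*$. By the second identity, $\liminf R_n(g)/r_n(\Lambda_s)\ge\alpha$. Letting $\alpha\uparrow1$ completes the proof. $\square$

**Proof of Theorem 1.3** Part (i) follows from Theorem 1.2, Lemma 3.5, the last sentence of Step 3, and $R_n(1)\le R_n(g)$.

Let $s>1$. Lemma 3.5 and the bound $S\le2$ give $\|\ell\|^2\le\Lambda_s^0<\Lambda_s\le2\|\ell\|^2$. It remains to bound $R_n(1)$. Use the estimator (1.5) with $\Lambda_s^0$ in place of $\Lambda_s$, and put $c_N(x)=\sum_j\ell(j/N)^2\mathbf e(jx)$.

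For NOD errors, $E\varepsilon_i\varepsilon_{i'}\le0$ when $i\ne i'$. Since $E(\sum_i\varepsilon_i)^2\ge0$, this implies $\sum_{i\ne i'}|E\varepsilon_i\varepsilon_{i'}|\le n$. Hence
$$\int_0^1\operatorname{Var}f_n=\frac1{n^2}\sum_{i,i'}c_N\Big(\frac{i-i'}n\Big)E\varepsilon_i\varepsilon_{i'}\le\frac{c_N(0)+\max_xc_N(x)^-}n.$$
Now $c_N(y/N)/N\to c(y)$ locally uniformly, and summation by parts gives $|c_N(y/N)|/N\le C/|y|$ for $0<|y|\le N/2$. So the right side is $(\Lambda_s^0+o(1))N/n$.

Together with (4.2), this yields $R_n(1)\le(1+o(1))r_n(\Lambda_s^0)$. By Theorem 1.2,
$$\liminf_{n\to\infty}\frac{R_n(g)}{R_n(1)}\ge\Big(\frac{\Lambda_s}{\Lambda_s^0}\Big)^{2s/(2s+1)}>1.\qquad\square$$
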